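# On the highest local maximum of the $q$-entropy surrogate likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

The surrogate likelihood used in $q$-entropy estimation of a normal mean and covariance matrix is unbounded, so a local maximum must be selected. We ask whether the highest one is consistent when $q$ and the dimension $p$ are fixed. The data may be normal, or have any bounded density satisfying a positivity, a moment and an identifiability condition. The rule is consistent for $q>p/(p+1)$, and degenerates immediately below this value. For $p\geqslant 9$ it becomes consistent again when $2/(p-2)\leqslant q<1-2/p$, and degenerates again when $q<1/(4p)$. Kerdock codes show that the boundary $2/(p-2)$ is asymptotically sharp when $p+1$ is a power of four. For normal data we obtain the limiting probability of correct selection at $q=p/(p+1)$. A constraint on the total weight restores consistency for every $0<q<1$.

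*Some key words*: Kerdock code; Minimum divergence estimation; Multiple roots; $q$-entropy; Random simplex; Spurious maximum.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a distribution $G$ on $R^p$, and let $\Theta$ be the set of pairs $t=(\mu,\Sigma)$ with $\Sigma$ positive definite. Write $v(t)=|\Sigma|^{1/2}$ and $d(x,t)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. For $0<q<1$ and $r=1-q$, the normal surrogate likelihood of Ferrari & La Vecchia (2012) is a constant multiple of

$$S_n(t)=v(t)^{-r}M_n(t),\qquad M_n(t)=\sum_{i=1}^n\exp\{-r\,d(X_i,t)/2\}.\tag{1}$$

Their estimator is computed by maximizing (1) and dividing the fitted covariance matrix by $q$. Since (1) is unbounded, they use a local maximum, and suggest locating it from a preliminary robust estimator. The population criterion $s(t)=E\{S_n(t)\}/n$ needs no such help: under $N_p(\mu_0,\Sigma_0)$ its only stationary point is its global maximizer $(\mu_0,q\Sigma_0)$. This invites a stronger consistency statement, in which the preliminary estimator is dropped and the highest local maximum of (1) is selected.

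We show how far that improvement is possible. Two quantities compete. Roughly speaking, up to $p/q$ observations can lie, by chance, in an ellipsoid thin enough to make (1) exceed its value at the consistent root. Such a group matters only if it can support a local maximum, which requires at least $\max\{p+1,\,1+rp(p+1)/2\}$ points. The two quantities cross repeatedly, and for $p\geqslant9$ consistency is lost, recovered and lost again as $q$ decreases.

Section 2 gives the lower bound on the number of points and constructions that attain or nearly attain it. Section 3 contains the statistical results, and § 4 discusses earlier work and the cases left open. Proofs not given in the text are in the Appendix. Throughout, $p$ and $q$ are fixed as $n\to\infty$.

## 2. Stationary points, simplices and orthogonal arrays

Criterion (1) is affine equivariant: applying an invertible affine map $L$ to both data and parameter multiplies it by $|\det L|^{-r}$. On pairs $\eta=(b,A)$, with $b\in R^p$ and $A$ symmetric, define the inner product $\langle\eta,\eta'\rangle=b^\top b'+\mathrm{tr}(AA')/2$. The statistic $T(z)=(z,\,zz^\top-I)$ has mean zero and identity covariance operator under $N_p(0,I)$, and

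$$2\langle T(z),T(z')\rangle=(1+z^\top z')^2-\|z\|^2-\|z'\|^2+p-1.\tag{2}$$

In particular, $\|T(z)\|^2=(\|z\|^4+p)/2$. Given points $x_1,\ldots,x_k$ and $t\in\Theta$, put $z_i=\Sigma^{-1/2}(x_i-\mu)$, $d_i=\|z_i\|^2$ and $T_i=T(z_i)$. Let $w_i\propto\exp(-rd_i/2)$ sum to one, and define

$$Q=\sum_i w_i\,T_i\otimes T_i,\qquad m=p(p+1)/2.$$

A local maximum is called nondegenerate if its Hessian is negative definite.

**Lemma 1.** *The point $t$ is stationary for the criterion based on $x_1,\ldots,x_k$ if and only if $\sum_iw_iT_i=0$, and then $\mathrm{tr}\,Q\geqslant m$. At a stationary point, $r\|Q\|\leqslant1$ is necessary for a local maximum and $r\|Q\|<1$ is sufficient for a nondegenerate one. A local maximum can exist only if $k\geqslant p+1$ and $k-1\geqslant rm$.*

*Proof.* Standardize so that $t=(0,I)$. Write the neighbouring normal densities as $\phi(z)\exp\{\langle\eta,T(z)\rangle-\psi(\eta)\}$, where $\phi$ is the standard normal density, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=I$. Up to an additive constant, $r^{-1}$ times the logarithm of the criterion is

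$$r^{-1}\log\sum_iw_i\exp(r\langle\eta,T_i\rangle)-\psi(\eta).$$

Its gradient at zero is $\sum_iw_iT_i$, and when this vanishes its Hessian is $rQ-I$.

Stationarity says that the $z_i$ have weighted mean zero and weighted covariance $I$. Hence $k\geqslant p+1$, $\sum_iw_id_i=p$ and $\mathrm{tr}\,Q=(\sum_iw_id_i^2+p)/2\geqslant m$. Since $Q$ has rank at most $k-1$, a local maximum requires $m\leqslant(k-1)/r$. ∎

Call a configuration of points, not necessarily distinct, *$r$-stable* if its criterion has a nondegenerate local maximum.

**Lemma 2.** *For $0<r<1$ there is an $r$-stable configuration with*

(a) *$p+1$ points, if $r<2/(p+1)$;*

(b) *$p+2$ points, if $p$ is even and $r<2/p$;*

(c) *at most $4p^2$ points, for every $p$ and $r$;*

(d) *$(p+1)^2/2$ points, for every $r$, if $p+1=4^j$ with $j\geqslant2$.*

The first configuration is a regular simplex and the second is a pair of simplices in orthogonal subspaces. By Lemma 1, neither range of $r$ can be extended beyond its endpoint. The last two are orthogonal arrays of strength four. The size in (d) matches the bound $1+rm$ asymptotically as $r\to1$ and $p\to\infty$.

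## 3. Selection of a local maximum

### 3·1. *Consistency and collapse*

*Condition* 1. The distribution $G$ has finite moments of all orders and a bounded density $g$, which is bounded away from zero on some ball. The function $s$ has a unique global maximizer $\theta^*$.

Write $s^*=s(\theta^*)$. Condition 1 holds for $G=N_p(\mu_0,\Sigma_0)$. Indeed, $s$ attains its maximum, as shown in the proof of Lemma A1, and a stationary point $t$ must equal the mean and covariance of the density proportional to $g(x)\exp\{-rd(x,t)/2\}$. This gives $\theta^*=(\mu_0,q\Sigma_0)$ and $s^*=q^{qp/2}|\Sigma_0|^{-r/2}$.

Let $\mathcal L_n$ be the set of local maximizers of $S_n$ in $\Theta$. For a compact neighbourhood $U\subset\Theta$ of $\theta^*$, let $A_n(U)$ be the event that some $t\in\mathcal L_n\cap U$ satisfies

$$S_n(t)>\sup\{S_n(t'):t'\in\mathcal L_n\setminus U\}.$$

We call $q$ *safe* if $\mathrm{pr}\{A_n(U)\}\to1$ for every such $U$. The highest local maximum is then consistent for $\theta^*$.

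We call $q$ *collapsing* if, for some $a>0$, with probability tending to one $S_n$ has a nondegenerate local maximum of height greater than $n^{1+a}$. Since $S_n\leqslant nv^{-r}$, every point that high has $v(t)<n^{-a/r}$, so the selected covariance matrix degenerates.

**Proposition 1** (Two criteria). *Assume Condition 1, and let $k_q=\lfloor p/q\rfloor$.*

(a) *If $k_q=p$ or $k_q-1<rm$, then $q$ is safe.*

(b) *If there is an $r$-stable configuration of $k<p/q$ points, then $q$ is collapsing.*

Neither criterion involves $G$. Together with Lemma 2 they give our main result.

**Proposition 2** (Alternation of consistency). *Assume Condition 1.*

(i) *Every $q>p/(p+1)$ is safe.*

(ii) *Every $q$ with $(p-1)/(p+1)<q<p/(p+1)$ is collapsing. For even $p$, the lower endpoint can be replaced by $(p-2)/p$.*

(iii) *If $p\geqslant9$, every $q$ with $2/(p-2)\leqslant q<(p-2)/p$ is safe.*

(iv) *Every $q<1/(4p)$ is collapsing. If $p+1=4^j$ with $j\geqslant2$, so is every $q<2p/(p+1)^2$.*

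*Proof.* In (i), $k_q=p$. The first interval in (ii) comes from Lemma 2(a). For even $p$, Lemma 2(b) adds $(p-2)/p<q<p/(p+2)$, which overlaps it. Part (iv) follows from Lemma 2(c) and (d).

For (iii), the inequality $p/q-1<rm$ is equivalent to $q+q(1-q)m-p>0$. The left side is concave in $q$, and its values at $2/(p-2)$ and $p/(p+3)$ are

$$\frac{p^2-6p-4}{(p-2)^2},\qquad\frac{p(p^2-7p-12)}{2(p+3)^2}.$$

Both are positive for $p\geqslant9$, so Proposition 1(a) applies between these points. If $p/(p+3)<q<(p-2)/p$, then $k_q-1\leqslant p+1<rm$. ∎

Thus the boundary $p/(p+1)$ is exact in every dimension, and the boundary $(p-2)/p$ is exact for even $p\geqslant10$. Along $p=4^j-1$, the lower endpoint in (iii) and the upper endpoint in (iv) are both $2/p+O(p^{-2})$.

### 3·2. *Limit laws at and below the first threshold*

Just below $p/(p+1)$, the greatest height of a local maximum is governed by the smallest simplex spanned by $p+1$ observations. Define

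$$c_p=\frac{2^{1-p/2}(p+1)^{p/2}}{\Gamma(p/2)\,(p+1)!},\qquad \lambda=c_p\left\{(p+1)\,e^{-rp/2}\,q^{-qp/2}\right\}^{1/r}.$$

**Proposition 3** (Limit laws). *Let $G$ be a nonsingular normal distribution and let $\xi$ be standard exponential. If $(p-1)/(p+1)<q<p/(p+1)$, then*

$$\frac{\sup_{t\in\mathcal L_n}S_n(t)}{s^*\,n^{(p+1)r}}\to(\lambda/\xi)^r$$

*in distribution. If $q=p/(p+1)$, then $\mathrm{pr}\{A_n(U)\}\to e^{-\lambda}$ for every compact neighbourhood $U$ of $\theta^*$.*

For normal data with $p=1$ or $2$, Propositions 2 and 3 cover every $0<q<1$. When $p=1$ the critical value is the Hellinger case $q=1/2$. There $\lambda=4\{2/(e\pi)\}^{1/2}$, and the limiting probability of selecting the correct maximum is about 0·14.

### 3·3. *Number of local maxima and a constrained estimator*

Spurious local maxima are abundant even when $q$ is safe.

**Proposition 4** (Number of local maxima). *Assume Condition 1. For every $0<q<1$ and $\epsilon>0$ there is $c>0$ such that, for all large $n$, $S_n$ has at least $cn^p$ nondegenerate local maxima with probability at least $1-\epsilon$.*

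Those high enough to compete with the consistent root have bounded total weight $M_n$. This suggests maximizing (1) globally over $\Theta_n(b)=\{t:M_n(t)\geqslant b\}$ for a constant $b>0$. The procedure is affine equivariant and needs no preliminary estimator.

**Proposition 5** (Weight constraint). *Assume Condition 1 and let $0<q<1$.*

(a) *If $b>k_q$, then with probability tending to one $S_n$ attains its maximum over $\Theta_n(b)$, and does so only at points of $\mathcal L_n$. Any such maximizer converges in probability to $\theta^*$.*

(b) *If $b<k_q$ and $p/q$ is not an integer, then for some $a>0$ the supremum of $S_n$ over $\Theta_n(b)$ exceeds $n^{1+a}$ with probability tending to one.*

## 4. Relation to other work

### 4·1. *Related criteria and root selection*

After calibration, (1) is equivalent to the criterion studied by Jones et al. (2001) and Fujisawa & Eguchi (2008), with exponent $r/q$. Its estimating equations go back to Windham (1995); see also Ferrari & Yang (2010).

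The closest earlier work concerns spurious optima of this criterion. Jones et al. (2001) found one in the exponential model when observations lie very near zero. Kuchibhotla et al. (2019) showed that the phenomenon extends to other models, including the normal, raised the problem of root selection and proposed an algorithm for it. Nikai & Muroya (2026) showed that, with unknown mean, an off-diagonal lasso penalty does not yield a global optimum, whereas an added trace penalty does. We know of no earlier result giving ranges of $q$ for which the highest local maximum is consistent in the multivariate normal model.

Several ingredients have precedents. Day (1969) observed that a few nearly coplanar observations create spurious maxima of normal mixture likelihoods. The rank argument in Lemma 1 resembles the bounds for spherical designs of Delsarte et al. (1977). The exponential limit for the smallest simplex parallels the result of Grimmett & Janson (2003) on triangles. The order $n^p$ in Proposition 4 is that of the number of empty simplices in a uniform sample (Bárány & Füredi, 1987); by contrast, the number of false maxima of the Cauchy location likelihood is bounded in probability (Reeds, 1985). The constraint in Proposition 5 is of the kind used by Kent & Tyler (1996), whose version requires a total weight proportional to $n$.

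### 4·2. *Consequences for the choice of $q$*

The bias term in the min-max criterion of Ferrari & La Vecchia (2012) is determined by the gross-error sensitivity. At $N_p(0,I)$, the influence functions of their estimator for a mean component and an off-diagonal covariance are

$$q^{-p/2-1}x_j\,e^{-r\|x\|^2/(2q)},\qquad q^{-p/2-2}x_jx_l\,e^{-r\|x\|^2/(2q)}.$$

Their suprema are $(erq^{p+1})^{-1/2}$ and $(erq^{p/2+1})^{-1}$. The first is smallest at $q=(p+1)/(p+2)$, which is safe. The second is smallest at $q=(p+2)/(p+4)$, which is collapsing for every $p\geqslant3$. Hence, for $p\geqslant3$, tuning for the least sensitive covariance estimate makes the highest local maximum inconsistent on uncontaminated normal data.

Table 1. *Ranges of $q$ given by Proposition 2*

| $p$ | Collapsing | Safe | Collapsing | Safe |
|---|---|---|---|---|
| 1 | | | (0, 1/2) | (1/2, 1) |
| 2 | | | (0, 2/3) | (2/3, 1) |
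| 10 | (0, 1/40) | [1/4, 4/5) | (4/5, 10/11) | (10/11, 1) |
| 15 | (0, 15/128) | [2/13, 13/15) | (7/8, 15/16) | (15/16, 1) |
| 30 | (0, 1/120) | [1/14, 14/15) | (14/15, 30/31) | (30/31, 1) |

The classification, illustrated in Table 1, is not complete. For $3\leqslant p\leqslant8$, Proposition 1 gives only partial information between ranges (ii) and (iv). For $p\geqslant9$, Proposition 2 leaves a gap of length $O(p^{-1})$ between (iv) and (iii), reduced to $O(p^{-2})$ when $p+1$ is a power of four. Between (iii) and (ii) it leaves a single point for even $p$, and an interval of length $2/\{p(p+1)\}$ for odd $p$.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $t$ or $u$. A single point has zero-dimensional volume one.

### A·1. *Proof of Lemma 2*

Each configuration lies on the sphere $\|z\|^2=p$ and has mean zero and covariance $I$. The weights at $(0,I)$ are therefore equal and this point is stationary. By Lemma 1 it suffices to bound $\|Q\|$, which is $1/k$ times the largest eigenvalue of the Gram matrix of the $T_i$. That matrix has diagonal entries $m$.

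(a) For a regular simplex, $z_i^\top z_j=-1$ when $i\ne j$. By (2), the off-diagonal Gram entries equal $-(p+1)/2$. Thus $\|Q\|=\{m+(p+1)/2\}/(p+1)=(p+1)/2$.

(b) Place a regular simplex with $p/2+1$ vertices in each of two orthogonal subspaces of dimension $p/2$. For $i\ne j$, $z_i^\top z_j$ is $-2$ or $0$, and in both cases (2) gives $\langle T_i,T_j\rangle=-p/2$. Thus $\|Q\|=(m+p/2)/(p+2)=p/2$.

(c) Suppose the points are the rows of an array of signs in which any four or fewer columns are independent and uniform. The average of $\langle(b,A),T_i\rangle^2$ is then $\|b\|^2+\sum_{j<l}A_{jl}^2\leqslant\|(b,A)\|^2$, so $\|Q\|\leqslant1$.

We use the classical construction from the dual of a BCH code. Take a field of order $2^j$, with $p<2^j\leqslant2p$. Index the rows by pairs $(\alpha,\beta)$ of field elements and the columns by $p$ distinct nonzero elements $x$, and use the entries $(-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}$.

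If three distinct nonzero elements $x,y,z$ sum to zero, their cubes sum to $xyz\ne0$. If four distinct elements sum to zero, their cubes sum to $(x+y)(x+z)(y+z)\ne0$, where $x,y,z$ are three of them. Hence any four or fewer of the vectors $(x,x^3)$ are linearly independent over the binary field. The array has the required property and $4^j\leqslant4p^2$ rows.

(d) For $j\geqslant2$, the Kerdock code of length $4^j$ has $4^{2j}$ words and dual distance six, so its words form an orthogonal array of strength five (MacWilliams & Sloane, 1977, Chs. 5 and 15). Keep the rows with a given first entry and delete the first column. The resulting array has strength four, $p$ columns and $(p+1)^2/2$ rows, and the bound in (c) applies. ∎

### A·2. *Thin ellipsoids*

Call $t$ *$\beta$-thin* if $v(t)\leqslant(n^{-1}\log^2n)^\beta$. Call $X_i$ *near* $t$ if $d(X_i,t)\leqslant\log^2n$, and *far* otherwise.

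**Lemma A1.** *Assume Condition 1 and let $U$ be a compact neighbourhood of $\theta^*$. Then $\max_US_n/n\to s^*$ in probability. Moreover, there is $\gamma>0$ such that, with probability tending to one:*

(a) *$M_n(t)\leqslant C\{nv(t)+\log n\}$ for all $t$;*

(b) *the maximum over $U$ is attained only in the interior of $U$;*

(c) *every $t\notin U$ with $S_n(t)\geqslant n(s^*-\gamma)$ is $(1/r)$-thin.*

*Proof.* Let $G_n$ be the empirical distribution. Ellipsoids form a Vapnik–Chervonenkis class. Hence $G_n-G\to0$ uniformly over ellipsoids in probability and, with probability tending to one, $G_n(E)\leqslant2G(E)+Cn^{-1}\log n$ for every ellipsoid $E$ (Boucheron et al., 2005, Theorem 5.1). The function $\exp\{-rd(\cdot,t)/2\}$ is a probability mixture of indicators of ellipsoids, and has Lebesgue integral $Cv(t)$. This proves (a), and shows that $S_n/n\to s$ uniformly on $\{v\geqslant v_0\}$, in probability, for each $v_0>0$.

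The function $s$ is continuous and satisfies $s\leqslant\min(Cv^q,v^{-r})$. Suppose $t$ leaves every compact subset of $\Theta$ while $v(t)$ stays bounded away from zero and infinity. Along a subsequence, either the smallest eigenvalue of $\Sigma$ tends to zero, or $\Sigma$ is bounded and $\|\mu\|\to\infty$. In both cases $s(t)\to0$, because $G$ is tight and $g$ is bounded.

The sets $\{s\geqslant c\}$ are therefore compact. By uniqueness of $\theta^*$, there is $0<\gamma\leqslant s^*/2$ with $s\leqslant s^*-2\gamma$ outside the interior of $U$. Uniform convergence now gives the first assertion and (b), and excludes $v(t)\geqslant v_0$ in (c). Finally, (a) gives

$$S_n(t)/n\leqslant Cv^q+Cv^{-r}n^{-1}\log n.$$

Choose $v_0$ with $Cv_0^q\leqslant s^*/4$. If $v<v_0$ and $S_n(t)\geqslant ns^*/2$, then $v^r\leqslant Cn^{-1}\log n$, which proves (c). ∎

**Lemma A2.** *Assume Condition 1, and let $k>p$ and $\beta(k-p)>k$. With probability tending to one, fewer than $k$ observations are near any $\beta$-thin point.*

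*Proof.* For a set $J$ of $k$ indices, let $\Sigma_J$ be the sample covariance matrix with divisor $k$, and put $V_J=|\Sigma_J|^{1/2}$. For standard normal observations, Bartlett's decomposition shows that $k^{p/2}V_J$ is distributed as a product of independent variables $\chi_{k-p}\cdots\chi_{k-1}$. Condition on all factors but the first. Since $E(\chi_j^{-(k-p)})<\infty$ for $j>k-p$, we obtain $\mathrm{pr}(V_J\leqslant u)\leqslant Cu^{k-p}$.

The normal density is bounded below on the unit ball, so the same bound holds for the Lebesgue measure of the $k$-tuples in that ball with $V_J\leqslant u$. Rescaling gives, under $G$,

$$\mathrm{pr}\Bigl(V_J\leqslant u,\ \max_{i\in J}\|X_i\|\leqslant\rho\Bigr)\leqslant C\rho^{kp}(u\rho^{-p})^{k-p}=C\rho^{p^2}u^{k-p}.$$

For every $\epsilon>0$, the moment condition gives $\max_{i\leqslant n}\|X_i\|\leqslant n^\epsilon$ with probability tending to one. If all observations in $J$ are near $t$, then $\Sigma_J\leqslant(\log^2n)\Sigma$, so $V_J\leqslant v(t)\log^pn$. By a union bound, the probability that this happens for some $J$ and some $\beta$-thin $t$ is at most

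$$Cn^{k+\epsilon p^2-\beta(k-p)}(\log n)^C+o(1).$$

This tends to zero when $\epsilon$ is small. ∎

At any stationary point $\sum_iw_id_i=p$, so some $d_i\leqslant p$ and $M_n\geqslant e^{-rp/2}$. Consequently, uniformly over stationary points,

$$\sum_{i\ \mathrm{far}}w_i(1+\|T_i\|^2)\leqslant Cn\sup_{d>\log^2n}(1+d^2)e^{-rd/2}\to0.\tag{A1}$$

*Proof of Proposition* 1(a). Apply Lemma A2 with $\beta=1/r$ and $k=k_q+1$. Its hypothesis is equivalent to $kq>p$, which holds. Thus, with probability tending to one, at most $k_q$ observations are near any $(1/r)$-thin point.

Suppose such a point is a local maximizer, and renormalize the weights of its near observations. By (A1), the resulting covariance matrix of the $z_i$ is $I+o(1)$ and the covariance operator of the $T_i$ is $Q+o(1)$. Both have rank at most $k_q-1$. For large $n$ this forces $k_q\geqslant p+1$ and, by Lemma 1,

$$m\leqslant(k_q-1)/r+o(1).$$

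Either hypothesis of the proposition gives a contradiction. Hence no local maximizer is $(1/r)$-thin, and Lemma A1 shows that $\mathrm{pr}\{A_n(U)\}\to1$. ∎

### A·3. *Thin copies of a configuration*

Let $y_1,\ldots,y_k$, with $k>p$, be in general position, meaning that any $p+1$ of them are affinely independent. For $x=(x_1,\ldots,x_k)$, let $L_x$ be the affine map with $L_xy_i=x_i$ for $i\leqslant p+1$.

**Lemma A3.** *Assume Condition 1. For every sufficiently small $\delta>0$ there are sets $E_u$ of $k$-tuples satisfying*

$$u\leqslant|\det L_x|\leqslant2u,\qquad\max_i\|L_x^{-1}x_i-y_i\|\leqslant\delta,\tag{A2}$$

*with the following property. For large $n$ and $0<u\leqslant1/n$, the number $Z$ of ordered $k$-tuples of distinct observations in $E_u$ satisfies*

$$E(Z)\geqslant cn^ku^{k-p},\qquad\frac{\mathrm{var}(Z)}{\{E(Z)\}^2}\leqslant\frac Cn+\frac C{n^ku^{k-p}}.$$

*Proof.* Let $D$ be an open ball on which $g\geqslant c$. Choose an affine map $L_0$ of rank $p-1$ that sends every $y_i$ into $D$, and whose kernel direction is parallel to none of the hyperplanes spanned by $p$ of the $y_i$. Let $2c_0>0$ be the least $(p-1)$-dimensional volume spanned by $p$ of the points $L_0y_i$. Define $E_u$ to consist of the tuples in $D^k$ that satisfy (A2) and in which any $p$ points span a volume of at least $c_0$.

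For small $\delta$, continuity shows that a tuple satisfying (A2) lies in $E_u$ whenever $\|x_i-L_0y_i\|\leqslant\delta$ for $i\leqslant p+1$. The point $L_0y_{p+1}$ lies in the hyperplane through $L_0y_1,\ldots,L_0y_p$. Restrict $x_1,\ldots,x_p$ to fixed neighbourhoods of the latter points, so small that their hyperplane passes within $\delta/2$ of $L_0y_{p+1}$.

Now $|\det L_x|$ is the distance of $x_{p+1}$ from that hyperplane, times a factor that depends only on $x_1,\ldots,x_p$ and is bounded above and below. For small $u$, the admissible $x_{p+1}$ therefore fill a volume of at least $cu$. Each later point may range over the image under $L_x$ of a ball of radius $\delta$, which also has volume at least $cu$. Hence $G^k(E_u)\geqslant cu^{k-p}$, proving the first bound.

For the second, take $\delta$ small enough that general position holds uniformly over $\delta$-perturbations of the $y_i$. On $E_u$, any $p+1$ points then span a volume of at most $Cu$, and the others have bounded barycentric coordinates with respect to them. Given any $p$ points, the next must thus lie in $D$ within distance $Cu$ of their hyperplane. Given any $p+1$ points, each other point must lie in a set of volume at most $Cu$.

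The conditional probability of $E_u$ given any $j$ coordinates is therefore at most $Cu^{k-\max(j,p)}$. Summing over pairs of tuples sharing $j$ observations gives

$$\frac{\mathrm{var}(Z)}{\{E(Z)\}^2}\leqslant C\sum_{j=1}^kn^{-j}u^{p-\max(j,p)}.$$

Since $nu\leqslant1$, the stated bound follows. ∎

*Proof of Propositions* 1(b) *and* 4. Let $y_1,\ldots,y_k$ be $r$-stable. Nondegenerate maxima persist under small perturbations, so we may assume general position. There are a closed ball $B\subset\Theta$ and $\epsilon_0>0$ such that any function within $2\epsilon_0$ of the configuration's criterion, in the $C^2(B)$ norm, has a nondegenerate local maximum inside $B$. Take $\delta$ so small that moving each $y_i$ by at most $\delta$ changes the criterion by at most $\epsilon_0$ in this norm.

Let $\kappa(y)$ be the $C^2(B)$ norm of $t\mapsto v(t)^{-r}\exp\{-rd(y,t)/2\}$. Then $\kappa(y)\leqslant C\exp(-c\|y\|^2)$. Call a sample tuple $x\in E_u$ *isolated* if $\sum_l\kappa(L_x^{-1}X_l)\leqslant\epsilon_0$, where the sum is over the observations outside the tuple.

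Given the tuple, this sum has expectation at most $2nu\,(\sup g)\int\kappa$. The expected number of tuples in $E_u$ that are not isolated is therefore at most $Cnu\,E(Z)$. By Lemma A3 and the inequalities of Markov and Chebyshev, there are at least $E(Z)/4$ isolated tuples with probability at least

$$1-C\{nu+n^{-1}+(n^ku^{k-p})^{-1}\}.\tag{A3}$$

For an isolated tuple, the criterion of the whole transformed sample $L_x^{-1}X_1,\ldots,L_x^{-1}X_n$ has a nondegenerate local maximum in $B$. By equivariance, $S_n$ has one at a point $t$ with

$$cu\leqslant v(t)\leqslant Cu,\qquad c\leqslant M_n(t)\leqslant C,\qquad\max_{i\leqslant k}d(x_i,t)\leqslant C.\tag{A4}$$

If $k<p/q$, choose $\beta$ with $1/r<\beta<k/(k-p)$ and put $u=n^{-\beta}$. Then (A3) tends to one, and $S_n(t)\geqslant cn^{\beta r}$ with $\beta r>1$. This proves Proposition 1(b).

For Proposition 4, take the configuration in Lemma 2(c) and put $u=a/n$, with $a$ small enough that (A3) eventually exceeds $1-\epsilon$. There are then at least $ca^{k-p}n^p$ isolated tuples. The bound on $M_n(t)$ in (A4) limits the number of observations with $d(X_i,t)\leqslant C$ to a constant. Each maximizer thus arises from a bounded number of tuples, and the result follows. ∎

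*Proof of Proposition* 5. (a) By Lemma A2, with probability tending to one every $(1/r)$-thin point has

$$M_n\leqslant k_q+n\exp\{-r(\log^2n)/2\}<b.$$

On any compact neighbourhood of $\theta^*$, $M_n\to\infty$ uniformly in probability, so the constraint is inactive there. Lemma A1 gives the conclusion.

(b) If $k_q=p$, put $\mu$ in the hyperplane through $p$ observations. Choose the variances within that hyperplane so large that $M_n\geqslant b$, and let the variance across it tend to zero. Then $S_n\to\infty$.

If $k_q>p$, apply Lemma A3 to any $k=k_q<p/q$ points in general position, with $u=n^{-\beta}$ as above. With probability tending to one some sample tuple $x$ satisfies (A2). Let $t$ be the image of $(0,\sigma^2I)$ under $L_x$. For a large constant $\sigma$ we have $M_n(t)\geqslant b$ and $v(t)\leqslant2\sigma^pu$, so $S_n(t)\geqslant cn^{\beta r}$. ∎

### A·4. *The smallest simplex*

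**Lemma A4.** *For $p+1$ points, a stationary point with $r\|Q\|\leqslant1$ has equal weights and $d_i=p$ for all $i$.*

*Proof.* By stationarity, the vectors $w_i^{1/2}(1,z_i^\top)^\top$ form an orthogonal matrix. Hence, with $h_i=1/w_i$, we have $d_i=h_i-1$ and $1+z_i^\top z_j=0$ for $i\ne j$. By (2), $\|T_i-T_j\|^2=(h_i^2+h_j^2)/2$. Also $\|\sum_la_lT_l\|^2\leqslant\|Q\|\sum_la_l^2/w_l$ for all real $a_l$. Therefore

$$\frac{h_i+h_j}2\leqslant\frac{h_i^2+h_j^2}{h_i+h_j}\leqslant\frac2r.$$

If $h_i\ne h_j$, the relation $w_l\propto e^{-rd_l/2}$ gives $2/r=(h_i-h_j)/(\log h_i-\log h_j)$. This logarithmic mean is strictly less than $(h_i+h_j)/2$, a contradiction. So every $h_i$ equals $p+1$. ∎

*Proof of Proposition* 3. By equivariance take $G=N_p(0,I)$. Let $V_n$ be the minimum of $V_J$ over sets of $p+1$ indices. We first find its limit law and then relate it to the local maxima.

Since $(p+1)^{p/2}V_J$ is distributed as $\chi_1\cdots\chi_p$, dominated convergence gives, as $u\to0$,

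$$\mathrm{pr}(V_J\leqslant u)\sim u\,(p+1)^{p/2}(2/\pi)^{1/2}\prod_{j=2}^pE(\chi_j^{-1})=(p+1)!\,c_p\,u.$$

Given $p$ of the points, spanning a $(p-1)$-dimensional volume $W$, the conditional probability of $V_J\leqslant u$ is at most $\min(1,Cu/W)\leqslant(Cu/W)^{1-\epsilon}$ for $0<\epsilon<1$. Here $W$ is distributed as a constant multiple of $\chi_2\cdots\chi_p$, so $E(W^{-2+2\epsilon})<\infty$.

For distinct sets $J$ and $J'$, the joint probability of $V_J\leqslant u$ and $V_{J'}\leqslant u$ is the mean square of the conditional probability given their common points. By Jensen's inequality this can only increase if we condition on $p$ points including the common ones. It is therefore at most $Cu^{2-2\epsilon}$.

Put $u=xn^{-(p+1)}$. The expected number of sets with $V_J\leqslant u$ tends to $c_px$. Each such event is independent of the collection of events indexed by sets disjoint from $J$. By Arratia et al. (1989, Theorem 1), the error in the Poisson approximation to the probability that none occurs is at most the sum of two terms: the products of marginal probabilities, summed over intersecting pairs, and the joint probabilities, summed over distinct intersecting pairs. Both are $O(n^{2p+1}u^{2-2\epsilon})$, which is $o(1)$ for small $\epsilon$. Thus, in distribution,

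$$\xi_n=c_p\,n^{p+1}V_n\to\xi.\tag{A5}$$

Define

$$H_n=(p+1)e^{-rp/2}V_n^{-r}=s^*n^{(p+1)r}(\lambda/\xi_n)^r.$$

We claim that the supremum of $S_n$ over $(1/r)$-thin local maximizers is $H_n\{1+o_p(1)\}$. By Lemma A2 with $k=p+2$, we may assume that at most $p+1$ observations are near any $(p+1)$-thin point.

For the lower bound, standardize by the mean and covariance of the smallest simplex. By (A5) this parameter is $(p+1)$-thin with probability tending to one. The vertices become a regular simplex and all other observations are far. In the $C^2$ norm on a fixed small ball about $(0,I)$, the far observations contribute at most $Cn\exp(-c\log^2n)=o(1)$. Since $r<2/(p+1)$, the nondegenerate maximum in Lemma 2(a) persists. It yields a local maximizer of $S_n$ with $v=V_n\{1+o(1)\}$ and height $H_n\{1+o(1)\}$. As $1/r\leqslant p+1$, this maximizer is $(1/r)$-thin with probability tending to one.

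For the upper bound, consider a $(1/r)$-thin local maximizer of height at least $H_n/2$. Lemma A1(a) gives $M_n\leqslant C\log n$, so $v\leqslant C(\log n)^{1/r}V_n$. By (A5), with probability tending to one all such points are $(p+1)$-thin. By (A1), the set $J$ of near observations satisfies

$$\sum_{i\in J}w_i(1,z_i^\top)^\top(1,z_i^\top)=I_{p+1}+o(1),\tag{A6}$$

so it has exactly $p+1$ elements.

Lemma 1 gives $w_id_i^2\leqslant2/r$. If some $w_i$ with $i\in J$ tended to zero along a sequence of such maximizers, so would $w_i(1+d_i)$, contradicting the rank in (A6). The weights on $J$ are therefore bounded below and the corresponding $z_i$ are bounded.

By (A1), every limit of these configurations satisfies the hypotheses of Lemma A4. Hence, uniformly, $M_n\to(p+1)e^{-rp/2}$ and $V_J/v\to1$. Since $V_J\geqslant V_n$, the height is at most $H_n\{1+o(1)\}$, which proves the claim.

If $r>1/(p+1)$, then $H_n/n\to\infty$ in probability. Lemma A1 shows that the other local maxima are negligible, and (A5) gives the first assertion.

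If $r=1/(p+1)$, the highest maximum in $U$ has height $n\{s^*+o_p(1)\}$. By Lemma A1 its only possible competitors are $(1/r)$-thin, and these eventually lie outside $U$. Their supremum is $ns^*(\lambda/\xi_n)^r\{1+o_p(1)\}$. Therefore $\mathrm{pr}\{A_n(U)\}\to\mathrm{pr}(\xi>\lambda)=e^{-\lambda}$. ∎
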